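# Minimax Rates for Synthetic Survival Control: Counterfactual Survival Curves without Rank or Spectral Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Survival Control (SSC), proposed by Han and Shah, estimates the counterfactual survival curve of a treated unit by weighting the Kaplan–Meier curves of $N$ donors. Its guarantee needs a well-conditioned donor matrix and $K\gtrsim N\log N$ patients per unit, and is never better than $K^{-1/4}$. We determine the minimax rate of this problem up to constant factors, for arbitrary rank, spectrum and time grid, once $K\gtrsim\log N$. One closed-form estimator with no tuning parameter attains the rate, uniformly in time. Under the assumptions of Han and Shah the rate is $K^{-1/2}$. Weak factors inflate the donors' contribution to the error by at most $N^{1/4}$, and this is sharp. With weak factors, SSC can be inconsistent while the new estimator is consistent. The guarantee extends to the Cox and Aalen models, which are only approximately low rank.

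## 1 Introduction

When one country adopts a new therapy, we would like to know how its patients would have fared under the old one. Han and Shah (2025) approach this question with a two-period panel. Their SSC estimator regresses the treated unit's pre-period Kaplan–Meier (KM) curve on those of $N$ donors, using principal component regression (PCR) on a grid of $T$ times. It then applies the fitted weights to the donors' post-period curves.

Their main result, Theorem 2, assumes a well-conditioned donor matrix of rank $r$ and $K\gtrsim\max\{N,T\}\log\max\{N,T\}$ patients per unit and period. It bounds the largest error on the grid by

$$
O_p\Big(r^{3/4}T^{-1/4}+r^2\max\{N^{1/2}T^{-3/2},\,T^{-1/2},\,N^{-1/2}\}\Big).\tag{1}
$$

This bound does not vanish for a fixed donor pool, however many patients are observed. Its hypotheses exclude large pools of small centers. They also exclude weak factors, although donors' survival curves are often nearly collinear. We therefore ask: *how accurately can a counterfactual survival curve be estimated from a censored panel, and which of these restrictions are needed?*

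### 1.1 Contributions

Let $K$ and $K_\star$ be the sample sizes of a donor and of the treated unit. Let $A$ and $B$ bound the normalized coefficients in the unit-span and time-span assumptions of Han and Shah. Let $\sigma\ge0$ be a lower bound on the normalized nonzero singular values of the donor matrix. We show that the minimax rate is

$$
\mathcal E=\min\Big\{1,\ \frac{B}{\sqrt{K_\star}}+\frac{AB\,\kappa}{\sqrt{NK}}\Big\},
\qquad
\kappa=1+\min\Big\{N^{1/4},\frac1{\sigma\sqrt K}\Big\}.\tag{2}
$$

The rate involves neither the rank, the grid size, nor any logarithm. The case $\sigma=0$ imposes no spectral condition. Theorem 1 attains (2) without knowledge of $A$, $B$ or $\sigma$, and Theorem 2 gives the matching lower bound.

We also analyze SSC itself (Proposition 1). Under the hypotheses of (1), its error is $O_p(K^{-1/2})$. With one weak factor, it can fail for every choice of PCR rank. Finally, we allow the span assumptions to hold only approximately (Theorem 3), which covers the Cox and Aalen models (Corollary 1).

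### 1.2 Organization

Section 2 discusses earlier work. Section 3 presents the framework, the estimator and the minimax rate. Section 4 treats approximate factor models, and Section 5 concludes. The appendices contain all proofs.

## 2 Related Works

**Synthetic Control and Panel Methods.** The closest work is Han and Shah (2025), whose model and estimand we adopt. It builds on Abadie et al. (2010) and on the PCR analysis of Agarwal et al. (2020). Hirshberg (2021) analyzes synthetic control as least squares with errors in variables. Yan and Wainwright (2024) and Bordino et al. (2026) obtain local optimality results for low-rank panels with independent Gaussian noise and a signal-to-noise condition. KM errors, by contrast, are strongly dependent across time, so refining the grid does not average them out.

**Distributional and Survival Outcomes.** Gunsilius (2023) builds synthetic controls from individual-level samples. Wied (2026) proves root-$n$ limit theory for conditional distributions, with a fixed number of donors and an invertible Gram matrix. Our treatment of censoring rests on the classical martingale representation of the KM estimator (Fleming and Harrington, 1991).

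**Measurement Error and Many Weak Instruments.** We use one subsample as an instrument for another. This idea comes from split-sample instrumental variables (Angrist and Krueger, 1995). It was developed for many small groups by Bibaut et al. (2024), van der Laan et al. (2025) and Schur et al. (2026). The transition in (2) at $NK\sigma^2\asymp\sqrt N$ is the analogue of the known threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Dang et al. (2026) find minimax prediction rates under isotropic Gaussian measurement error. To our knowledge, neither bound in (2) was previously known for survival panels, even without censoring.

## 3 Causal Framework and Minimax Estimation

### 3.1 Setup

There are donors $m\in[N]$, a treated unit $\star$, and periods $p\in\{0,1\}$. We condition throughout on latent factors and treatment assignments. Let $S_{p,m}$ be the survival function under control. It is continuous on a horizon $[0,\tilde\tau]$, with $S_{p,m}(0)=1$. Only the cell $(1,\star)$ is treated, and its law under treatment is unrestricted. The causal estimand is $\theta=S_{1,\star}$.

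**Assumption 1 (Sampling).** The untreated cells supply independent samples, of size at least $K$ for donors and at least $K_\star$ for the cell $(0,\star)$. Each sample consists of i.i.d. copies of $(\min\{\tau,\tau^c\},\mathbf 1\{\tau\le\tau^c\})$. The event time $\tau$ and the censoring time $\tau^c$ are independent, and $\Pr(\min\{\tau,\tau^c\}\ge\tilde\tau)\ge\delta>0$. Censoring laws are unknown and may differ across cells.

**Notation.** Fix a grid $t_1<\dots<t_T$ in $[0,\tilde\tau]$. Let $H=\mathbb R^T$, with inner product $\langle f,g\rangle=T^{-1}\sum_jf_jg_j$ and norm $\|\cdot\|$. On $\mathbb R^N$ we use the Euclidean norm $|\cdot|$. Adjoints, singular values, operator norms $\|\cdot\|$ and Frobenius norms $\|\cdot\|_F$ refer to these inner products.

Let $X_m,y\in H$ be the grid values of $S_{0,m}$ and $S_{0,\star}$, and put

$$
Mw=\sum_mw_mX_m,\qquad x(t)=(S_{1,m}(t))_{m\in[N]}.
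$$

Errors are measured by $\|f\|_\infty=\sup_{t\in\mathcal T}|f(t)|$, where $\mathcal T$ is either the grid or all of $[0,\tilde\tau]$.

**Assumption 2 (Span Inclusion with Parameters $A,B,\sigma$).**

(a) Some $w$ with $|w|\le A/\sqrt N$ satisfies $y=Mw$ and $\theta(t)=w^\top x(t)$ on $\mathcal T$.

(b) For each $t\in\mathcal T$, some $\beta_t\in H$ with $\|\beta_t\|\le B$ satisfies $x(t)=M^*\beta_t$.

(c) Every nonzero singular value of $M$ is at least $\sigma\sqrt N$.

The factor model and the two span conditions of Han and Shah (their Assumptions 4, 6 and 8) give (a) and (b) on the grid. By (b), projecting $w$ onto the range of $M^*$ preserves (a). We therefore always take $w$ in that range. Since $\|y\|\le1$ and $|x(t)|\le\sqrt N$, we may take $A,B\le1/\sigma$ whenever $\sigma>0$.

### 3.2 The Instrumented SSC Estimator

Put $\nu=K^{-1/2}$ and $d=\lceil\sqrt N\rceil$. For an integer $k\ge1$, cut the grid into consecutive blocks of $\lceil T/k\rceil$ points, the last possibly shorter. Let $H_k$ be the space of vectors that are constant on each block, so that $\dim H_k\le k$. Let $\Pi_k$ be the orthogonal projector onto $H_k$.

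**(1) Time-to-event estimation.** Split each donor's pre-period sample into three folds whose sizes differ by at most one. Their KM curves give three independent estimates $Z_1,Z_2,Z_3$ of $M$. Let $\hat y$ and $\hat x(t)$ be the full-sample KM estimates of $y$ and $x(t)$.

**(2) Pilot PCR.** Take the singular value decomposition $Z_1=\sum_j\hat s_j\hat u_j\hat v_j^\top$, with $\hat s_1\ge\hat s_2\ge\cdots$. Let $q\ge0$ be the least integer with $\sum_{j>q}\hat s_j^2\le N\nu^2$. Define

$$
L=\sum_{j\le q}\hat s_j^{-1}\hat v_j\langle\hat u_j,\cdot\rangle,\qquad
w_0=L\hat y,\qquad W=I-LZ_1,\qquad \Gamma=W+\nu^2LL^*.
$$

**(3) Candidate directions.** Let $P$ be the orthogonal projector onto $F=L(\operatorname{span}\{\hat y\}+H_d)$. Omitting any term with zero denominator, set

$$
\Omega=\frac{w_0w_0^\top}{|w_0|^2}+\frac{P}{\operatorname{tr}P}+\frac{\Gamma Z_2^*Z_2\Gamma}{\|Z_2\Gamma\|_F^2}.
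$$

**(4) Weights and extrapolation.** Compute

$$
\hat w=\Omega Z_3^*(Z_3\Omega Z_3^*+\nu^2I)^{-1}\hat y,
$$

and let $\hat\theta(t)$ be $\hat w^\top\hat x(t)$ clipped to $[0,1]$.

The first term of $\Omega$ offers the pilot weights. The second allows the fit to undo their amplification of the noise in $\hat y$. The third supplies instruments for the weak factors, after $\Gamma$ has damped the strong ones. Since $\operatorname{tr}\Omega\le3$ and $\Omega$ is independent of $Z_3$, the final regression has bounded complexity whatever the rank of $M$.

### 3.3 Finite Sample Guarantees

**Theorem 1 (Upper Bound).** *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1)$, and suppose*

$$
\min\{K,K_\star\}\ge5\delta^{-1}\log(10N/\alpha).\tag{3}
$$

*Then $\|\hat\theta-\theta\|_\infty\le C\mathcal E$ with probability at least $1-\alpha$, where $C$ depends only on $\alpha$ and $\delta$.*

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C_0>0$ with the following property. Fix $N,T\ge4$, any grid, sample sizes $K,K_\star\ge1$, and $\delta\le1/8$. Let $A,B\ge C_0$ and $\sigma\ge0$ satisfy $\sigma\max\{A,B\}\le1$. For every estimator $\tilde\theta$, some model satisfying Assumptions 1 and 2 has*

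$$
\Pr\big(|\tilde\theta(t_T)-\theta(t_T)|\ge c\,\mathcal E\big)\ge1/4.
$$

*The model can be taken to be an uncensored survival factor model of rank three.*

See Appendices B and C for the proofs. Two special cases are worth recording. With no spectral condition, the minimax rate is

$$
\min\Big\{1,\ \frac B{\sqrt{K_\star}}+\frac{AB}{N^{1/4}\sqrt K}\Big\}.
$$

If only $\sigma\in(0,1/C_0]$ is specified, so that $A=B=1/\sigma$, it is

$$
\min\Big\{1,\ \frac1{\sigma\sqrt{K_\star}}+\frac1{\sigma^2\sqrt{NK}}+\frac1{\sigma^3K\sqrt N}\Big\}.
$$

In both cases, a large pool needs only of order $\log N$ patients per donor for consistency as $K_\star\to\infty$.

### 3.4 Comparison with SSC

Assumption 7 of Han and Shah bounds the condition number of $M$ by a constant $\xi'$, and its mean squared entry from below by a constant $\xi''$. The entries lie in $[0,1]$, so

$$
\|M\|\ge\langle\mathbf 1,M\mathbf 1\rangle/\sqrt N\ge\xi''\sqrt N.
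$$

Their setting thus falls within the case of constant $\sigma=\xi''/\xi'$. In particular it forces bounded rank, because $r\sigma^2N\le\|M\|_F^2\le N$.

**Proposition 1 (Performance of SSC).** *Let $K_\star=K$, and let $\hat\theta^{\rm SSC}$ be the SSC estimator clipped to $[0,1]$.*

*(a) Let Assumption 2 hold with $\sigma>0$. Let Assumption 1 hold, or its variant with the positivity condition $\Pr(\tau^c>\tilde\tau)\ge\delta$. With PCR rank $r=\operatorname{rank}M$,*

$$
\|\hat\theta^{\rm SSC}-\theta\|_\infty=O_p(\sigma^{-2}K^{-1/2}),
$$

*uniformly in $N$, $T$, $K$ and $\sigma$.*

*(b) Let $N\to\infty$ through even integers, with $N\le K$. There are rank-two models with $\mathcal E=O(N^{-1/2})$ in which $\|\hat\theta^{\rm SSC}-\theta\|_\infty\ge1/8-o_p(1)$ for every choice of PCR rank.*

See Appendix D for the proof. Part (a) replaces (1) by $K^{-1/2}$ and removes its sample-size condition. Part (b) shows that SSC does not attain (2) in general.

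## 4 Approximate Factor Models: Cox and Aalen

Han and Shah motivate their model by the Cox model and simulate from the Cox and Aalen models. Neither has exact low rank in general. To cover them, define

$$
B_K=\sup_{t\in\mathcal T}\ \min_{\beta\in H}\big\{\|\beta\|+\sqrt K\,|x(t)-M^*\beta|\big\}.
$$

Under Assumption 2(b), $B_K\le B$.

**Theorem 3 (Oracle Inequality).** *Suppose only Assumption 1 and (3). For each fixed $w\in\mathbb R^N$, with probability at least $1-\alpha$,*

$$
\|\hat\theta-\theta\|_\infty\le
C B_K\Big\{\frac1{\sqrt{K_\star}}+N^{1/4}\Big(\frac{|w|}{\sqrt K}+\|y-Mw\|\Big)\Big\}+\|\theta-w^\top x\|_\infty,
$$

*where $C$ depends only on $\alpha$ and $\delta$.*

See Appendix B for the proof. Now suppose that, for some $D\ge2$ and all units including $\star$,

$$
S_{p,m}(t)=g_p(t)e^{-a_m\varphi_p(t)},\qquad a_m,\varphi_p(t)\in[0,D],\quad g_p(t)\in[1/D,D].\tag{4}
$$

The Cox model has $g_p=1$, and the Aalen model has $\varphi_p(t)=t$.

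Call a list of numbers *$\ell$-spread* if some interval of length $1/D$ has at least a fraction $1/(D\ell)$ of the list in each of its $2\ell$ equal subintervals. Let $\ell$ be the least positive integer with $\ell!\ge D^{2\ell}NK$. Then $\ell=O(\log(NK)/\log\log(NK))$.

**Corollary 1.** *Suppose Assumption 1, (3) and (4) hold, and the lists $(a_m)_{m\in[N]}$ and $(\varphi_0(t_j))_{j\le T}$ are $\ell$-spread. With probability at least $1-\alpha$,*

$$
\sup_{0\le t\le\tilde\tau}|\hat\theta(t)-\theta(t)|\le C_{\alpha,\delta}\,C_D^{\ell}\big(K_\star^{-1/2}+N^{-1/4}K^{-1/2}\big).
$$

See Appendix E for the proof. If $K_\star=K$ and $N$ is at most polynomial in $K$, the error is $K^{-1/2+o(1)}$. The estimator makes no use of the form (4).

## 5 Conclusion

The accuracy of counterfactual survival estimation is governed by the sample sizes, the two extrapolation norms $A$ and $B$, and a weak-factor penalty that saturates at $N^{1/4}$. An instrumented version of SSC adapts to all of them.

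Some limitations remain. Like the analysis of Han and Shah, ours uses non-informative censoring and independent cells. We do not know whether the logarithmic condition (3) is necessary. We have not optimized the dependence on $\alpha$ and $\delta$, and we do not claim that Corollary 1 is sharp.

## Appendix A. Kaplan–Meier Errors

In Appendices A, B and D, $C$ denotes a constant depending only on $\delta$. We write $X\lesssim Y$ if, for each $\alpha'>0$, we have $X\le C(\alpha',\delta)Y$ with probability at least $1-\alpha'$. By Markov's inequality, a second-moment bound gives such a statement, also when it holds conditionally on independent data. We combine only a bounded number of these statements.

**Lemma 1.** *Let $\hat S$ be the KM estimator of $S$ from $n$ observations as in Assumption 1. There is a mean-zero martingale $U$ with $\mathbb EU(\tilde\tau)^2\le C/n$ such that $\hat S=S-SU$ on $[0,\tilde\tau]$ with probability at least $1-e^{-\delta n}$. The vector $\zeta\in H$ of grid values of $SU$ satisfies*

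$$
\mathbb E\|\zeta\|^2\le C/n,\qquad \mathbb E\|(I-\Pi_k)\zeta\|^2\le C/(kn)\quad(k\ge1).
$$

*Proof.* Let $\Lambda=-\log S$, so that $\Lambda(\tilde\tau)\le\log(1/\delta)$. Let $Y(t)$ be the number at risk and $\mathsf N(t)$ the number of observed events up to $t$. Set

$$
U(t)=\int_0^t\frac{\hat S(s-)}{S(s)}\frac{\mathbf 1\{Y(s)>0\}}{Y(s)}\,\big(d\mathsf N-Y\,d\Lambda\big)(s).
$$

The Duhamel identity (Fleming and Harrington, 1991, Theorem 3.2.3) gives $\hat S/S=1-U$ on $[0,\tilde\tau]$ whenever $Y(\tilde\tau)>0$. This event fails with probability at most $(1-\delta)^n$.

The integrand is bounded and predictable, so $U$ is a square-integrable martingale. The variable $Y(s)$ is binomial with success probability at least $\delta$, so $\mathbb E[\mathbf 1\{Y>0\}/Y]\le\mathbb E[2/(Y+1)]\le2/(n\delta)$. For $s\le t$ this gives

$$
\mathbb E(U(t)-U(s))^2=\mathbb E\int_s^t\frac{\hat S_-^2}{S^2}\frac{\mathbf 1\{Y>0\}}{Y}\,d\Lambda\le\frac{2(\Lambda(t)-\Lambda(s))}{n\delta^3}.
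$$

The bounds on $\mathbb EU(\tilde\tau)^2$ and $\mathbb E\|\zeta\|^2$ follow.

Since $(S(s)-S(t))^2\le\Lambda(t)-\Lambda(s)$, the increments of $SU$ also have second moment at most $C(\Lambda(t)-\Lambda(s))/n$. If $k\ge T$, then $\Pi_k=I$. Otherwise each block contains at most a fraction $2/k$ of the grid. Approximating $\zeta$ on each block by its first value, and summing the increments of $\Lambda$ over blocks, gives the last bound. ∎

**Reduction to centered errors.** The estimator uses at most $5N$ KM curves, each from at least $\min\{K,K_\star\}/5$ observations. Under (3), all of them equal their versions $S-SU$ with probability at least $1-\alpha/2$. It therefore suffices to analyze the estimator computed from these versions, which we do throughout Appendix B.

Then $E_i=Z_i-M$ has independent centered columns. For fixed linear maps $R,Q$ and fixed $\gamma\in H$, expanding squares gives

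$$
\mathbb E\|E_iR\|_F^2\le C\nu^2\|R\|_F^2,\qquad
\mathbb E\|QE_i^*\gamma\|^2\le C\nu^2\|Q\|_F^2\|\gamma\|^2.\tag{5}
$$

In particular, $\|E_i\|_F\lesssim\nu\sqrt N$. Lemma 1 also gives

$$
\mathbb E\|(I-\Pi_k)E_1\|_F^2\le CN\nu^2/k,\qquad
\|\hat y-y\|+N^{1/4}\|(I-\Pi_d)(\hat y-y)\|\lesssim K_\star^{-1/2}.\tag{6}
$$

## Appendix B. Proofs of Theorems 1 and 3

Put

$$
\mu=\nu N^{1/4},\qquad \mathcal L(w)=\|Mw-\hat y\|+\nu|w|.
$$

The proof has three stages. We first reduce the estimation error to $\mathcal L(\hat w)$. We then show that $\hat w$ competes with all combinations of the candidate directions. Finally, we exhibit one good combination for each branch of $\kappa$.

### B.1 Helper Lemmas

**Lemma 2 (Extrapolation).** *For fixed $w$, $\ \|\hat w^\top\hat x-w^\top x\|_\infty\lesssim B_K(\mathcal L(\hat w)+\mathcal L(w))$.*

*Proof.* Write $x(t)=M^*\beta_t+\rho_t$ with $\|\beta_t\|+|\rho_t|/\nu\le B_K$. Then

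$$
|(\hat w-w)^\top x(t)|\le B_K\big(\|M(\hat w-w)\|+\nu|\hat w-w|\big)\le B_K(\mathcal L(\hat w)+\mathcal L(w)).
$$

Let $U_m$ be the post-period martingales and $\mathbf e_m$ the coordinate vectors. In $H\oplus\mathbb R^N$,

$$
\hat w^\top(x(t)-\hat x(t))=\Big\langle(\beta_t,\rho_t/\nu),\ \sum_m\hat w_mU_m(t)\,(X_m,\nu\mathbf e_m)\Big\rangle.
$$

Given the pre-period data, the sum is a vector-valued martingale with terminal second moment at most $C\nu^2|\hat w|^2$. Doob's inequality yields $\|\hat w^\top(\hat x-x)\|_\infty\lesssim B_K\nu|\hat w|$. ∎

**Lemma 3 (The Pilot).** *We have $\|L\|\le1/\nu$ and $0\preceq\Gamma\preceq I$. With $V=\Gamma^{1/2}$, we have $\|MV\|_F\lesssim\nu\sqrt N$. If Assumption 2(c) holds with $\sigma>0$, then*

$$
\|L\|\lesssim\frac{1+\nu/\sigma}{\nu\sqrt N},\qquad\|ML\|\lesssim1+\nu/\sigma.
$$

*Proof.* If $q=0$, then $L=0$ and $V=I$. If $q\ge1$, minimality of $q$ gives

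$$
N\nu^2<\sum_{j\ge q}\hat s_j^2\le N\hat s_q^2,\tag{7}
$$

so $\hat s_q>\nu$. The map $V$ multiplies $\hat v_j$ by $\nu/\hat s_j$ for $j\le q$, and is the identity on the orthogonal complement of these vectors. This proves the first two claims. In both cases,

$$
\|Z_1V\|_F^2=q\nu^2+\sum_{j>q}\hat s_j^2\le2N\nu^2.
$$

Hence $\|MV\|_F\le\|Z_1V\|_F+\|E_1\|_F\lesssim\nu\sqrt N$.

Now let $\sigma>0$, $q\ge1$ and $r=\operatorname{rank}M$. If $\hat s_q\ge\sigma\sqrt N/2$, the bound on $\|L\|=1/\hat s_q$ is immediate. Suppose otherwise. We apply the inequality of Mirsky (1960) for ordered singular values, $\sum_j(s_j(X)-s_j(X'))^2\le\|X-X'\|_F^2$, twice.

First, each $j$ with $q\le j\le r$ has $s_j(M)-\hat s_j\ge\sigma\sqrt N/2$. So there are at most $4\|E_1\|_F^2/(\sigma^2N)$ such indices.

Second, by (6) there is an integer $k=k(\alpha',\delta)$ such that $\|(I-\Pi_k)E_1\|_F^2\le N\nu^2/2$ with probability at least $1-\alpha'$. Since $M+\Pi_kE_1$ has rank at most $r+k$, on this event $\sum_{j>r+k}\hat s_j^2\le N\nu^2/2$.

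Combining these two facts with the first inequality in (7),

$$
\frac{N\nu^2}2\le\hat s_q^2\Big(k+\frac{4\|E_1\|_F^2}{\sigma^2N}\Big)\lesssim\hat s_q^2\Big(1+\frac{\nu^2}{\sigma^2}\Big).
$$

This bounds $\|L\|$. Finally, $Z_1L$ is an orthogonal projector, so $\|ML\|\le1+\|E_1\|\|L\|$. ∎

**Lemma 4 (The Final Regression).** *Let $\lambda\in\mathbb R$, $f\in F$ and $\gamma\in H$ depend on the data only through $(Z_1,\hat y)$. Then*

$$
\mathcal L(\hat w)\lesssim\|M(\lambda w_0+f)+M\Gamma M^*\gamma-\hat y\|+\nu|\lambda w_0|+\mu|f|+\mu^2\|\gamma\|.
$$

*Proof.* Define $R:\mathbb R\oplus\mathbb R^N\oplus H\to\mathbb R^N$ by

$$
R(c_1,c_2,c_3)=\frac{c_1w_0}{|w_0|}+\frac{Pc_2}{\|P\|_F}+\frac{\Gamma Z_2^*c_3}{\|Z_2\Gamma\|_F},
$$

omitting terms with zero denominator. Then $RR^*=\Omega$ and $\|R\|_F^2\le3$. Moreover $\hat w=R\hat c$, where $\hat c$ minimizes

$$
J(c)=\big(\|Z_3Rc-\hat y\|^2+\nu^2\|c\|^2\big)^{1/2}.
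$$

As $R$ is independent of $E_3$, (5) gives $\|E_3R\|\lesssim\nu$. Thus, simultaneously for all $c$,

$$
\mathcal L(\hat w)\lesssim J(\hat c)\le J(c)\lesssim\|MRc-\hat y\|+\nu\|c\|.
$$

Take $c=(\lambda|w_0|,\ \|P\|_Ff,\ \|Z_2\Gamma\|_F\gamma)$, so that $Rc=\lambda w_0+f+\Gamma Z_2^*\gamma$. We have $\|P\|_F^2\le d+1\le3\sqrt N$. By Lemma 3, $\|M\Gamma\|_F\lesssim\nu\sqrt N$, and hence $\|Z_2\Gamma\|_F\lesssim\nu\sqrt N$. These bounds control $\nu\|c\|$.

It remains to replace $Z_2^*$ by $M^*$. Conditionally on $(Z_1,\hat y)$, (5) gives

$$
\|M\Gamma E_2^*\gamma\|\lesssim\nu\|M\Gamma\|_F\|\gamma\|\lesssim\mu^2\|\gamma\|.\qquad∎
$$

### B.2 Proof of Theorem 3

Fix $w$, and put

$$
e=\hat y-Mw,\qquad g=E_1w-(I-\Pi_d)e.
$$

Since $w=LZ_1w+Ww$ and $Z_1w=\hat y-e+E_1w$,

$$
w=L(\hat y-\Pi_de)+Lg+Ww,\qquad\|g\|\lesssim\nu|w|+\|(I-\Pi_d)e\|.\tag{8}
$$

Let $f=L(\hat y-\Pi_de)\in F$ and $b=\nu^{-1}\sum_{j\le q}\langle\hat u_j,g\rangle\hat v_j+Ww$. Then (8) reads $w=f+Vb$, and

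$$
|b|\le|w|+\|g\|/\nu,\qquad|f|\le|w|+|b|.
$$

Put $G=MV$ and $\gamma=(GG^*+\mu^2I)^{-1}Gb$. The inequality $s/(s^2+\mu^2)\le1/(2\mu)$ gives $\mu^2\|\gamma\|\le\mu|b|/2$. Since $M\Gamma M^*=GG^*$,

$$
Mf+M\Gamma M^*\gamma-\hat y=Mf+Gb-\mu^2\gamma-\hat y=-e-\mu^2\gamma.
$$

Apply Lemma 4 with $\lambda=0$, then (8) and (6):

$$
\mathcal L(\hat w)\lesssim\|e\|+\mu|w|+N^{1/4}\|(I-\Pi_d)e\|
\lesssim K_\star^{-1/2}+N^{1/4}\big(\nu|w|+\|y-Mw\|\big).
$$

The same bound holds for $\mathcal L(w)=\|e\|+\nu|w|$. Lemma 2 and the triangle inequality finish the proof, since clipping cannot increase the error. ∎

### B.3 Proof of Theorem 1

Take $w$ from Assumption 2, and recall that $B_K\le B$. The error is at most one by clipping. If $\sigma=0$ or $\nu/\sigma\ge N^{1/4}$, the claim follows from Theorem 3.

Otherwise $\kappa=1+\nu/\sigma\le2N^{1/4}$. Write $w=M^*\gamma$ with $\|\gamma\|\le|w|/(\sigma\sqrt N)$. We apply Lemma 4 with this $\gamma$, with $\lambda=1$, and with $f=-L\Pi_de$. Here $e=\hat y-y$.

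**Bounding the fit.** By (8) and the definition of $\Gamma$,

$$
M(w_0+f)+M\Gamma M^*\gamma-\hat y=-e-ML(g-\nu^2L^*w).
$$

By Lemma 3, (8) and (6), its norm is

$$
\lesssim\|e\|+\kappa\big(\nu|w|+\|(I-\Pi_d)e\|\big)\lesssim K_\star^{-1/2}+\kappa\nu|w|.
$$

**Bounding the penalties.** Using $w_0=LZ_1w+L(e-E_1w)$ and Lemma 3,

$$
\nu|w_0|\lesssim\nu|w|+\|e\|,\qquad
\mu|f|\lesssim\kappa N^{-1/4}\|e\|\le2\|e\|,\qquad
\mu^2\|\gamma\|\le\frac{\nu^2|w|}\sigma\le\kappa\nu|w|.
$$

**Collecting terms.** We obtain $\mathcal L(\hat w)+\mathcal L(w)\lesssim K_\star^{-1/2}+\kappa\nu|w|$. Since $\nu|w|\le A/\sqrt{NK}$, Lemma 2 completes the proof. ∎

## Appendix C. Proof of Theorem 2

All constants in this appendix are absolute. We use Le Cam's method in the following form. Suppose that each of two priors fixes the value of $\theta(t_T)$, that these values differ by $\Delta$, and that the resulting laws of the data have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, every estimator then errs by at least $\Delta/2$, with probability at least $1/4$, at some model in their supports. It suffices to treat the two terms of (2) separately, each truncated at one.

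### C.1 A Family of Rank-Three Models

Divide the grid into four consecutive groups of at least $T/8$ points each. Let $I_1,I_2,I_3$ be the open gaps between successive groups, and let $I_4=(\tilde\tau,\tilde\tau+1)$. There is no censoring, and the law of the treated cell is the same in all models.

A unit has a loading $z\in[-\frac12,\frac12]^2$. Its pre-period event time falls in $I_1,\dots,I_4$ with probabilities

$$
\tfrac14(1+z_1,\ 1-z_1,\ 1+z_2,\ 1-z_2),
$$

and is uniform within each interval. On the four groups, its survival function equals $1$, $\frac{3-z_1}4$, $\frac12$ and $\frac{1-z_2}4$. This vector is $\Phi(1,z_1,z_2)$ for a linear map $\Phi:\mathbb R^3\to H$ whose smallest singular value is bounded below by a positive constant.

For parameters $b>0$, $\eta\in[0,1]$ and $\omega\in\{\pm1\}$, the unit's post-period survival function on $[0,\tilde\tau]$ is

$$
1-\tfrac12\min\{t/t_T,1\}\,\big(1+b(z_2-\omega\eta z_1)\big).
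$$

The remaining mass is uniform on $I_4$. Both periods are linear in $(1,z)$, so this is a survival factor model.

Let $N'=4\lfloor N/4\rfloor\ge N/2$, and divide the first $N'$ donors into blocks of four. Define $u,v\in\mathbb R^N$ on block $j$ by

$$
u=\epsilon_j(1,-1,1,-1),\qquad v=(1,1,-1,-1),\qquad\epsilon_j\in\{\pm1\},
$$

and by zero on the remaining donors. Then $\mathbf 1,u,v$ are orthogonal. For $s\in(0,1/4]$, give donor $m$ the loading

$$
z_m=s\,(u_m,\ v_m+\omega\eta u_m).
$$

The donors' post-period laws depend only on $bsv_m$, and so not on $\omega$ or the signs $\epsilon_j$. Assumption 1 holds with $\delta=1/8$ provided

$$
bs\le\tfrac12,\qquad|z_\star|_\infty\le\tfrac12,\qquad b\,|z_{\star2}-\omega\eta z_{\star1}|\le\tfrac12.\tag{9}
$$

We next check Assumption 2. By orthogonality, $M$ has rank three and smallest nonzero singular value at least $cs\sqrt N$. The lower bound on $\Phi$ gives $\|\beta_t\|\le C(1+b)$ for all $t$. The weights

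$$
w=\frac{\mathbf 1}N+\frac{z_{\star1}u+(z_{\star2}-\omega\eta z_{\star1})v}{sN'}
$$

satisfy $\sum_mw_m(1,z_m)=(1,z_\star)$ and $\sqrt N|w|\le1+5|z_\star|_\infty/s$. Hence there are a small $c_0\in(0,1)$ and a large $C_0\ge4/c_0$ such that, for $A,B\ge C_0$, Assumption 2 holds whenever

$$
s\ge\sigma/c_0,\qquad b\le c_0B,\qquad|z_\star|_\infty\le c_0As.\tag{10}
$$

**Lemma 5.** *Let $\mathbb P_\omega$ be the law of the donors' pre-period data when the $\epsilon_j$ are independent uniform signs. Then*

$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le CNKs^2\eta^2\min\{1,Ks^2\}.
$$

*Proof.* Blocks are independent, so consider one block, with $n=4K$ observations and sign $\epsilon$. Given $\epsilon$, the interval probabilities are at least $1/8$ and differ by at most $s\eta/2$ between the hypotheses. Convexity bounds the block's divergence by $CKs^2\eta^2$. This suffices if $Ks^2>1$.

Suppose $Ks^2\le1$. Let $\mathbb Q$ be the block's law with $u$ replaced by zero. Given $\epsilon$, observation $i$ has likelihood ratio $1+\epsilon f_{\omega,i}$ relative to $\mathbb Q$. If it comes from donor $m$, then up to a fixed sign, $f_{\omega,i}$ takes on $I_1,\dots,I_4$ the values

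$$
s,\qquad-s,\qquad\frac{\omega\eta s}{1+sv_m},\qquad-\frac{\omega\eta s}{1-sv_m}.
$$

Thus $|f_{\omega,i}|\le2s$, $\mathbb E_{\mathbb Q}f_{\omega,i}=0$, and

$$
\mathbb E_{\mathbb Q}f_{\omega,i}f_{\omega',i}=\rho_{\omega\omega'},\qquad
\rho_\pm=\frac{s^2}2\pm\frac{s^2\eta^2}{2(1-s^2)}.
$$

By the arithmetic–geometric mean inequality, the mixture likelihood ratio satisfies

$$
J_\omega=\tfrac12\prod_i(1+f_{\omega,i})+\tfrac12\prod_i(1-f_{\omega,i})\ge(1-4s^2)^{2K}\ge e^{-16}.
$$

Put $\psi(\rho)=\frac12\{(1+\rho)^n+(1-\rho)^n\}$. Then $\mathbb E_{\mathbb Q}J_\omega J_{\omega'}=\psi(\rho_{\omega\omega'})$ and $|\psi'(\rho)|\le n^2|\rho|e^{n|\rho|}$. Also $|\rho_\pm|\le2s^2$ and $\rho_+-\rho_-\le2s^2\eta^2$. The block's divergence is at most its chi-squared divergence, which is

$$
\mathbb E_{\mathbb Q}\frac{(J_+-J_-)^2}{J_-}\le2e^{16}\big(\psi(\rho_+)-\psi(\rho_-)\big)\le CK^2s^4\eta^2.
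$$

Summing over blocks proves the lemma. ∎

### C.2 The Treated Unit's Term

Let $c_1\le1/16$ be a sufficiently small positive constant. Fix the signs, and take

$$
\eta=0,\qquad s=\frac1{c_0B},\qquad b=\frac{c_0B}2,\qquad z_\star=(0,\pm h),\qquad h=c_1\min\{B^{-1},K_\star^{-1/2}\}.
$$

Conditions (9) and (10) hold, using $\sigma B\le1$. Only the treated unit's pre-period sample distinguishes the two models, and its divergence is at most $CK_\star h^2\le1/2$. The separation is

$$
\Delta=bh\ge c\min\{1,B/\sqrt{K_\star}\}.
$$

### C.3 The Donors' Term

Take

$$
s=\max\Big\{\frac\sigma{c_0},\frac1{4N^{1/4}\sqrt K}\Big\}\le\frac14,\qquad
\eta_0=\frac{c_1}{\sqrt{NK}\,s\min\{1,s\sqrt K\}}\le16c_1\le1,
$$

and set

$$
b=\min\Big\{c_0B,\frac1{2s}\Big\},\qquad h=\min\Big\{c_0As,\frac12\Big\},\qquad
\eta=\min\Big\{\eta_0,\frac1{2bh}\Big\},\qquad z_\star=(h,0).
$$

Conditions (9) and (10) hold for both values of $\omega$ and all signs. Compare $\omega=1$ with $\omega=-1$ under uniform random signs. Only the donors' pre-period data distinguish them. Lemma 5 bounds the divergence by $Cc_1^2\le1/2$.

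The separation is $\Delta=\eta bh=\min\{\eta_0bh,1/2\}$. By the choice of $s$,

$$
\eta_0ABs=\frac{c_1AB}{\sqrt{NK}}\max\Big\{1,\frac1{s\sqrt K}\Big\}\ge\frac{cAB\kappa}{\sqrt{NK}}.
$$

If $s=\sigma/c_0$, then $\sigma\max\{A,B\}\le1$ gives $b\ge c_0B/2$ and $h\ge c_0As/2$. Otherwise $\eta_0=16c_1$, and

$$
bh=\min\Big\{c_0^2ABs,\ \frac{c_0B}2,\ \frac{c_0A}2,\ \frac1{4s}\Big\}\ge c\min\{1,ABs\}.
$$

In both cases $\Delta\ge c\min\{1,AB\kappa/\sqrt{NK}\}$. ∎

## Appendix D. Proof of Proposition 1

**Part (a).** Bitouzé et al. (1999) show that, for $n$ observations and all $\lambda>0$,

$$
\Pr\Big(\sqrt n\sup_t\Pr(\tau^c>t)\,|\hat S(t)-S(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+C'\lambda},
$$

where $C'$ is absolute. Under either positivity condition, every KM curve therefore has mean squared uniform error at most $C\nu^2$ on the horizon.

Let $Z=M+E$ be the full-sample KM matrix, so that $\|E\|\lesssim\nu\sqrt N$. If $\|E\|>\sigma\sqrt N/2$, the clipped error is at most $1\le2\|E\|/(\sigma\sqrt N)\lesssim\nu/\sigma$. This suffices, since $\sigma\le1$.

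Otherwise, the rank-$r$ truncation $Z^{(r)}$ has $r$-th singular value at least $\sigma\sqrt N/2$, and $\|Z^{(r)}-M\|\le2\|E\|$. The SSC weight $\tilde w$ is the minimum-norm minimizer of $\|Z^{(r)}\tilde w-\hat y\|$. Hence $|\tilde w|+|w|\le3/(\sigma\sqrt N)$. Comparing $\tilde w$ with $w$ in this objective gives

$$
\|M(\tilde w-w)\|\le2\|E\|(|\tilde w|+|w|)+2\|\hat y-y\|\lesssim\nu/\sigma.
$$

Taking $\|\beta_t\|\le1/\sigma$, we get $\|(\tilde w-w)^\top x\|_\infty\lesssim\nu/\sigma^2$. By Cauchy–Schwarz, $\|\tilde w^\top(\hat x-x)\|_\infty\lesssim|\tilde w|\nu\sqrt N\lesssim\nu/\sigma$.

**Part (b).** Use the grid $\{0,\tilde\tau\}$ and no censoring. In both periods, let a unit with scalar loading $z$ have survival function $1-(1+z)t/(2\tilde\tau)$. Give half the donors $z_m=K^{-1/2}$ and half $z_m=-K^{-1/2}$. Let $z_\star=1/2$, so that $\theta(\tilde\tau)=1/4$.

With $w_m=(1+Kz_m/2)/N$, Assumption 2 holds with $A=O(\sqrt K)$, $B=O(1)$ and $\sigma\asymp K^{-1/2}$. Hence $\mathcal E=O(N^{-1/2})$. The PCR rank is at most two, and rank zero returns the estimate zero.

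*Rank one.* The map $Z/\sqrt N$ is within $o_p(1)$ of $X^\circ\mathbf 1^\top/\sqrt N$, where $X^\circ=(1,\frac12)$. Also $\hat y\to y=(1,\frac14)$ in probability, and $\langle X^\circ,y\rangle/\|X^\circ\|^2=9/10$. Thus $|\tilde w-\frac9{10}\mathbf 1/N|=o_p(N^{-1/2})$, and $\hat\theta^{\rm SSC}(\tilde\tau)\to9/20$ in probability.

*Rank two.* Let $\hat z_m$ and $\hat z_m'$ be the empirical loadings in the two periods. The weights are the minimum-norm solution of $\sum_m\tilde w_m=1$ and $\sum_m\tilde w_m\hat z_m=\hat z_\star$. So $\sum_m\tilde w_m\hat z_m'$ is the value at $\hat z_\star$ of the least squares line of $\hat z_m'$ on $\hat z_m$.

The variables $\sqrt K\hat z_m$ and $\sqrt K\hat z_m'$ are independent. They have common mean $\pm1$, variance $1-1/K$ and bounded fourth moments. By the law of large numbers, the slope tends to $1/2$ and the intercept to zero. Thus $\hat\theta^{\rm SSC}(\tilde\tau)\to(1-\frac14)/2=3/8$ in probability. ∎

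## Appendix E. Proof of Corollary 1

**Lemma 6.** *Let $z_1,\dots,z_n\in[0,D]$ be $\ell$-spread, and let $z\in[0,D]$. There are coefficients with $\max_i|\lambda_i|\le C_D^\ell/n$ such that*

$$
\sup_{u\in[0,D]}\Big|e^{-zu}-\sum_i\lambda_ie^{-z_iu}\Big|\le\frac{D^{2\ell}}{\ell!}.
$$

*Proof.* Draw one list entry uniformly from every second subinterval. This gives $\ell$ nodes, of which the $i$-th and $j$-th are at least $|i-j|/(2D\ell)$ apart. The $i$-th Lagrange coefficient at $z$ has absolute value at most

$$
\frac{(2D^2\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}\le\frac{(4D^2\ell)^{\ell-1}}{(\ell-1)!}\le(4eD^2)^\ell.
$$

The $\ell$-th derivative of $z\mapsto e^{-zu}$ is bounded by $D^\ell$, so the interpolation error is at most $D^{2\ell}/\ell!$. Each entry is drawn with probability at most $D\ell/n$. Averaging the coefficients over the draw proves the lemma. ∎

Take $\mathcal T=[0,\tilde\tau]$. Lemma 6, applied to $(a_m)$ with $z=a_\star$, gives weights $w$ with

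$$
|w|\le C_D^\ell/\sqrt N,\qquad\max\{\|y-Mw\|,\ \|\theta-w^\top x\|_\infty\}\le D/(NK).
$$

Next apply it to $(\varphi_0(t_j))$ with $z=\varphi_1(t)$, and put $\beta_j=T\lambda_jg_1(t)/g_0(t_j)$. Then $\|\beta\|\le D^2C_D^\ell$, and every coordinate of $x(t)-M^*\beta$ is at most $D/(NK)$ in absolute value. Hence $B_K\le D^2C_D^\ell+D$. Substituting these bounds into Theorem 3 and enlarging $C_D$ proves the corollary. ∎
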